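\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{THE PRICE OF CONSORTIA CONSISTENCY IN THE MUSEUM PASS PROBLEM}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by what factor a group of museums can raise its revenue from a general pass by merging its consortia or by breaking one up, when visits and the sum of the consortium prices stay fixed. We consider all rules that satisfy dummy and consortia consistency. With at most $m$ museums and arbitrary positive prices, the worst-case factor divided by $m$ has upper limit at least $\varphi^{-\varphi-2}\approx 0.1753$, where $\varphi$ is the golden ratio. An explicit rule attains this constant. If the group may regroup in any way, the optimal constant is $1/4$. A rule designed for a given $m$ can reduce the factor for mergers and break-ups to $(1+o(1))\,m/(e\ln m)$, and no further. For additive prices in $[1,m^h]$ per museum, with $h$ a fixed integer, we find the optimal factor up to a logarithmic term.

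\medskip\noindent
Keywords: museum pass, consortia, merging and splitting, lower bound, dual Ramsey theorem
\end{abstract}

\section{Introduction}

In the museum pass problem, several museums sell a joint pass and must divide the proceeds (\citealp{GZ03}; \citealp{BM15}). \citet{GMS24}, henceforth GMS, added a partition of the museums into consortia, each with its own pass and price. They characterized four rules that pay the consortia first and their members second. All four satisfy \emph{dummy} (a museum with no visitors is paid nothing) and \emph{consortia consistency} (a consortium earns from the general pass what it would earn if every consortium were a single museum). Their Theorems 2 and 3 show that these two axioms are compatible with \emph{splitting-proofness of consortia}.

The splitting in that axiom is of a special kind. Every museum of the consortium is cloned, and each new consortium receives one clone of each museum. The axiom does not cover a consortium whose members go separate ways, or a merger of consortia with different visitors. This paper determines how much protection against these operations is possible.

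We measure a manipulation by the factor by which it multiplies the joint award of the manipulating group. Only general passes are sold, visits do not change, and, as in the axiom of GMS, the sum of the consortium prices is preserved. For problems with at most $m$ museums, let $\sigma_m$, $\mu_m$ and $\tau_m$ be the worst factors for \emph{break-ups}, \emph{mergers} and arbitrary \emph{regroupings}. The two rules of GMS that divide among consortia in proportion to prices have $\sigma_m=1$, but $\mu_3=\infty$. The two that divide equally have $\mu_m=1$, while $\sigma_m$ and $\tau_m$ are about $m/4$.

Our lower bounds apply to every rule that satisfies dummy and consortia consistency. The first three theorems allow arbitrary positive prices. The main one gives the exact asymptotic trade-off between mergers and break-ups (Theorem \ref{thm:frontier}). If $\mu_m=O(m^\beta)$ with $\beta\ge0$, then
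\[
\limsup_{m\to\infty}\frac{\sigma_m}{m}\ \ge\ \frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}},
\qquad\text{where } \gamma\ge 1 \text{ solves } \gamma-\frac1\gamma=\beta .
\]
For each $\beta$, equality holds for a rule that pays consortia according to the rank of their prices. It follows that the least possible upper limit of $\max\{\sigma_m,\mu_m\}/m$ is $\varphi^{-\varphi-2}\approx0.1753$, where $\varphi$ is the golden ratio (Corollary \ref{cor:golden}). The rules of GMS can thus be improved, but no single rule has a sublinear factor.

Against arbitrary regroupings not even the constant can be improved: the upper limit of $\tau_m/m$ is at least $1/4$ (Theorem \ref{thm:regroup}). If the rule may be designed for one value of $m$, the optimal factor for mergers and break-ups is $(1+o(1))\,m/(e\ln m)$ (Theorem \ref{thm:known}). Finally, suppose that individual prices lie in $[1,m^h]$ for a fixed integer $h\ge0$, and that each consortium charges the sum of its members' prices. The optimal factor for mergers and break-ups is then $m^{(h+1)/(h+2)}$, up to a factor $O(\ln m)$ (Theorem \ref{thm:bounded}).

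Section 2 recalls the model and Section 3 defines the rules. Section 4 states the axioms and the measures of manipulability. Section 5 contains the bounds, and Section 6 relates them to earlier work. Four lemmas are proved in Appendix A.

\section{The consortia model}

We follow the notation of GMS and write $[n]=\{1,\dots,n\}$. A \textbf{problem} $D=(M,P,N,\pi,C)$ has the following elements.
\begin{itemize}
\item $M=[m]$ is the set of \textbf{museums}, for some $m\geq1$.
\item $P=\{P_1,\dots,P_s\}$ is a partition of $M$ into \textbf{consortia}, numbered in any way.
\item $N$ lists disjoint finite sets of \textbf{pass holders}: $N^0$ for the general pass, $N^k$ for the pass of $P_k$, and $N^{-i}$ for the individual pass of museum $i$.
\item $\pi$ lists the corresponding positive \textbf{prices} $\pi^0$, $\pi^k$ and $\pi^{-i}$. If $P_k=\{i\}$, then $\pi^k=\pi^{-i}$ and $N^{-i}=\varnothing$.
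\item $C$ lists the \textbf{consumption matrices}. They record, for each holder $a$, the non-empty set $M_a$ of museums she visits among those covered by her pass.
\end{itemize}
The consortium of museum $i$ is $P^{(i)}$, and its price is $\pi^{(i)}$. The visitors of $i$ who hold the general pass form the set $N^0_i$, and those who hold the pass of $P^{(i)}$ form the set $N^{(i)}_i$. For $a\in N^0$, let $K^0_a=\{k:P_k\cap M_a\neq\varnothing\}$. The class of problems in which only general passes are sold is $\mathcal D^0$. We call prices \emph{additive} if $\pi^k=\sum_{i\in P_k}\pi^{-i}$ for all $k$.

A \textbf{rule} $R$ assigns to every problem, of any size, a vector $R(D)\in\mathbb R^M_+$ whose coordinates add up to the revenue from all passes. For $T\subseteq M$ we put $R_T(D)=\sum_{i\in T}R_i(D)$.

\section{Revenue allocation mechanisms}

Suppose that the pass of each $a\in N^0$ is divided among the consortia $k\in K^0_a$ in fractions $\lambda_k(a)$ that depend only on the prices of those consortia. Equal division among the visited members then gives the rule
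\begin{equation}\label{eq:two}
R_i(D)=\sum_{a\in N^0_i}\frac{\lambda_{(i)}(a)}{|M_a\cap P^{(i)}|}\,\pi^0+\sum_{a\in N^{(i)}_i}\frac{\pi^{(i)}}{|M_a|}+|N^{-i}|\pi^{-i},
\end{equation}
where $\lambda_{(i)}(a)$ is the fraction of $P^{(i)}$. Equal fractions give the egalitarian-egalitarian rule $R^{EE}$ of GMS. Fractions proportional to $\pi^k$ give their proportional-egalitarian rule $R^{PE}$. Their other two rules, $R^{EP}$ and $R^{PP}$, differ from these only in the division inside each consortium. We use two wider families.

\medskip
\textbf{Rank rules.} For each $s\ge1$, fix numbers $w_{s,1}\ge\dots\ge w_{s,s}>0$ with sum one. If $a$ visits $s$ consortia, order them by decreasing price and give the fraction $w_{s,l}$ to the $l$-th. If there are ties, average over all ways of breaking them. Then apply \eqref{eq:two}.

\medskip
\textbf{Power rules.} Fix an exponent $\alpha\in[0,1]$ and apply \eqref{eq:two} with
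\[
\lambda_k(a)=\frac{(\pi^k)^\alpha}{\sum_{t\in K^0_a}(\pi^t)^\alpha}.
\]

The next example shows the conflict that we wish to quantify.

\begin{example}\label{ex}
There are $99$ museums of price $1$, prices are additive, and one person buys a general pass of price $1$. Museums $51,\dots,99$ are singleton consortia, and she visits all of them. The table gives the award of $T=[50]$.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $R^{EE},R^{EP}$ & $R^{PE},R^{PP}$ & Power rule, $\alpha=\frac12$\\
\midrule
$50$ singletons, all visited & $50/99$ & $50/99$ & $50/99$\\
$50$ singletons, one visited & $1/50$ & $1/50$ & $1/50$\\
One consortium, in both cases & $1/50$ & $50/99$ & $\approx0.126$\\
\bottomrule
\end{tabular}
\end{center}
Under $R^{EE}$ and $R^{EP}$, a fully visited consortium multiplies its award by more than $25$ by breaking up. Under $R^{PE}$ and $R^{PP}$, one visited museum obtains the same factor by merging with $49$ unvisited ones. Under the power rule these factors are about $4.0$ and $6.3$.
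\end{example}

\section{Normative framework: Axioms and manipulation ratios}

The lower bounds use only two axioms of GMS. The \emph{reduced problem} $\hat D\in\mathcal D^0$ of a problem $D\in\mathcal D^0$ has one museum $k$ for each consortium $P_k$. This museum forms a singleton consortium, has price $\pi^k$, and is visited by the holders who visit some member of $P_k$. The holders and the general price are those of $D$.

\medskip
\textbf{Dummy.} If no pass holder visits museum $i$ in $D$, then $R_i(D)=0$.

\medskip
\textbf{Consortia consistency.} $R_{P_k}(D)=R_k(\hat D)$ for all $D\in\mathcal D^0$ and $P_k\in P$.

\medskip
Every rule of the form \eqref{eq:two} satisfies both axioms. Indeed, only visited museums are paid, and on $\mathcal D^0$ consortium $P_k$ receives $\sum_{a:\,k\in K_a^0}\lambda_k(a)\pi^0$, which is unchanged by the reduction. It is also immediate from \eqref{eq:two} that these rules satisfy two more axioms of GMS. One is \emph{composition}: awards add up over disjoint sets of holders. The other is \emph{symmetry within consortia}: two members of a consortium are paid equally if they are visited by the same holders of general and consortium passes and have equal individual revenues.

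We now define the manipulations. Let $D,D'\in\mathcal D^0$ have the same museums, holders, visits, general price and individual prices, and let $P$ and $P'$ be their partitions. The passage from $D$ to $D'$ is a \textbf{regrouping} of a non-empty set $T\subseteq M$ if
\begin{itemize}
\item $T$ is a union of consortia in both problems;
\item the consortia outside $T$, and their prices, are the same in both problems;
\item the prices of the consortia inside $T$ have the same sum in both problems.
\end{itemize}
A regrouping is a \textbf{break-up} if $T\in P$, and a \textbf{merger} if $T\in P'$. The conditions on prices hold automatically when prices are additive.

\medskip
\textbf{Manipulation ratios.} Let $\tau_m(R)$ be the least $g\ge1$ such that
\[
R_T(D')\le g\,R_T(D)
\]
for every regrouping with at most $m$ museums, and let $\tau_m(R)=\infty$ if there is no such $g$. Define $\sigma_m(R)$ in the same way for break-ups and $\mu_m(R)$ for mergers. Put $\rho_m(R)=\max\{\sigma_m(R),\mu_m(R)\}$.

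\medskip
All four ratios are non-decreasing in $m$, and $\rho_m\le\tau_m$. We omit $R$ when it is clear. For the rules of GMS the ratios are easy to estimate.

\begin{proposition}\label{prop}
The rules $R^{EE}$ and $R^{EP}$ have $\mu_m=1$ and $\frac m4\le\sigma_m\le\tau_m\le\frac{(m+1)^2}{4m}$. The rules $R^{PE}$ and $R^{PP}$ have $\sigma_m=1$, and $\mu_m=\infty$ for $m\ge3$.
\end{proposition}

\begin{proof}
Suppose a holder visits $k\ge1$ consortia inside $T$ and $j$ outside. The first two rules give $T$ the fraction $k/(k+j)$ of her pass. This is least when $k=1$, so $\mu_m=1$. Its ratio to the least value is $k(j+1)/(k+j)\le (m+1)^2/(4m)$, because $k+j\le m$. Breaking up a fully visited consortium of $k=\lceil m/2\rceil$ museums into singletons, with $m-k$ visited singletons outside, gives the factor $k(m-k+1)/m\ge m/4$.

Under the other two rules, the fraction of $T$ is non-decreasing in the total price of the visited consortia inside $T$. A break-up cannot raise that total. Now take three singletons with prices $x,1,x$ and one holder who visits museums $1$ and $2$. The merger of $T=\{2,3\}$ raises its fraction from $1/(x+1)$ to more than $1/2$, and $x$ is arbitrary.
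\end{proof}

\section{Optimal bounds on manipulation}

The lemmas used below are in Appendix A. Lemma \ref{lem:rank} bounds the ratios of rank rules. Lemmas \ref{lem:ordinal} and \ref{lem:arrays} extract from an arbitrary rule probability vectors $x^j_s=(x^j_{s,1},\dots,x^j_{s,s})$ that do not depend on prices. The vector $x^0_s$ gives the shares of $s$ visited consortia placed in a row. For $j\geq 1$, the vector $x^j_s$ gives their shares when an unvisited consortium is inserted in position $\min\{j,s+1\}$. Lemma \ref{lem:decay} shows that a small break-up ratio forces some of these shares to be very small.

For $\gamma>0$ let
\[
c(\gamma)=\max_{0\le\theta\le1}\theta^\gamma(1-\theta)=\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}} .
\]
This function is continuous and decreasing, and $c(1)=1/4$.

\begin{theorem}\label{thm:frontier}
Let $\beta\ge0$, and let $\gamma\ge1$ solve $\gamma-1/\gamma=\beta$. If a rule $R$ satisfies dummy and consortia consistency and $\mu_m(R)=O(m^\beta)$, then
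\[
\limsup_{m\to\infty}\frac{\sigma_m(R)}{m}\ge c(\gamma).
\]
Equality holds for some rank rule with $\mu_m=O(m^\beta)$. If $\beta>0$, this rule can be chosen with $\mu_m=O(m^\beta/\ln m)$.
\end{theorem}

\begin{proof}
We first construct a rank rule with the stated merger ratio and with $\limsup\sigma_m/m\le c(\gamma)$. For $\beta=0$ take $R^{EE}$ and use Proposition \ref{prop}. For $\beta>0$, so that $\gamma>1$, put
\[
z_{s,l}=\frac{\ln s}{s^\gamma}+\frac{s}{(l+s^{1/\gamma})^{\gamma+1}},\qquad Z_s=\sum_{l=1}^s z_{s,l},\qquad w_{s,l}=\frac{z_{s,l}}{Z_s}.
\]
These weights are positive and decreasing in $l$. The first summands contribute $s^{1-\gamma}\ln s\to0$ to $Z_s$. The contribution of the second summands lies between the integrals of $s(x+s^{1/\gamma})^{-\gamma-1}$ over $[1,s+1]$ and over $[0,\infty)$, and both tend to $1/\gamma$. Hence $Z_s\to1/\gamma$. In particular, the quotients $Z_s/Z_r$ are bounded. We estimate the two quotients in Lemma \ref{lem:rank}.

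\begin{itemize}
\item Mergers. Let $1\le r\le s$ and $s\ge2$. Since $\ln r\le r^\beta/\beta$,
\[
z_{r,1}\le r^{-\gamma}\ln r+r^{-1/\gamma}\le(1+1/\beta)\,r^{-1/\gamma}.
\]
Moreover, $z_{s,s}\ge s^{-\gamma}\ln s$ and $(s-r+1)r^{1/\gamma}\ge((s-r+1)r)^{1/\gamma}\ge s^{1/\gamma}$. Therefore
\[
\frac{w_{r,1}}{(s-r+1)w_{s,s}}\le\frac{Z_s}{Z_r}\Big(1+\frac1\beta\Big)\frac{s^\beta}{\ln s},
\]
and $\mu_m=O(m^\beta/\ln m)$.

\item Break-ups. Let $2\le r\le s$ and $i\in[r]$. Comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_{l=i}^{i+s-r}z_{s,l}\le(s-r+1)\frac{\ln s}{s^\gamma}+\frac{s}{(i-1+s^{1/\gamma})^{\gamma}} .
\end{equation}
Put $\theta=r/s$. We have $z_{r,i}\ge r^{-\gamma}\ln r$ and $\theta^\gamma\ln(1/\theta)\le1$. So the first term on the right of \eqref{eq:sum}, divided by $z_{r,i}$, is at most
\[
(s-r+1)\,\theta^\gamma\Big(1+\frac{\ln(1/\theta)}{\ln r}\Big)\le c(\gamma)s+1+\frac{s}{\ln r}.
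\]
For the second term put $y=i+r^{1/\gamma}\ge2$. Then $i-1+s^{1/\gamma}\ge y/2$, and
\[
y^\gamma z_{r,i}=\Big(\frac yr\Big)^{\gamma}\ln r+\frac ry\ge(\ln r)^{1/(\gamma+1)},
\]
because the first summand exceeds this bound whenever $r/y$ falls below it. Altogether,
\[
\frac1{w_{r,i}}\sum_{l=i}^{i+s-r}w_{s,l}\le s\,\frac{Z_r}{Z_s}\left(c(\gamma)+\frac1r+\frac1{\ln r}+\frac{2^\gamma}{(\ln r)^{1/(\gamma+1)}}\right).
\]
Given $\varepsilon>0$, there is $r_0$ such that the right side is at most $(c(\gamma)+\varepsilon)s$ whenever $s\ge r\ge r_0$. For $1\le r<r_0$ the left side is at most $1/w_{r,r}$, which is bounded independently of $s$. Thus $\limsup\sigma_m/m\le c(\gamma)$.
\end{itemize}

We turn to the lower bound. Let $R$ satisfy the hypotheses and suppose that $\limsup\sigma_m/m<c(\gamma)$. Choose $\delta>\gamma$ with $\limsup\sigma_m/m<c(\delta)$. By monotonicity, $\rho_m$ is finite for every $m$, and there is $B$ with $\sigma_{n+1}\le Bn$ for all $n\geq1$. Let $n$ be a large even number and take the vectors of Lemma \ref{lem:arrays}. By Lemma \ref{lem:decay}, $\min_i x^j_{s,i}\le As^{-\delta}$ for all $j$ and $s$, with $A$ independent of $n$. We proceed in three steps.

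\begin{itemize}
\item[(i)] \emph{Some early position has a large share.} Let $L=\lceil(2ABn)^{1/\delta}\rceil$. Since $\delta>1$, we have $L\le n/2$ for large $n$. By Lemma \ref{lem:arrays}(a),
\[
\sum_{l=L+1}^n x^0_{n,l}\le Bn\cdot AL^{-\delta}\le\frac12 .
\]
Hence $x^0_{n,j}\ge1/(2L)$ for some $j\in[L]$. Fix this $j$.

\item[(ii)] \emph{When position $j$ is unvisited, some later position has a small share.} Apply Lemma \ref{lem:arrays}(a) to $x^j$ with $r=n/2$ and $s=n$. It gives an index $l>n/2\ge j$ with
\[
x^j_{n,l}\le\frac2n\cdot Bn\cdot A(n/2)^{-\delta}=2^{1+\delta}AB\,n^{-\delta}.
\]

\item[(iii)] \emph{The later consortium merges with the unvisited one.} By Lemma \ref{lem:arrays}(b),
\[
\mu_{n+1}\ge\frac{n^\delta}{2^{2+\delta}AB\,L}=\Omega\big(n^{\delta-1/\delta}\big).
\]
\end{itemize}
Since $\delta-1/\delta>\beta$, this contradicts $\mu_m=O(m^\beta)$.
\end{proof}

\begin{corollary}\label{cor:golden}
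Let $\varphi=(1+\sqrt5)/2$. Among the rules that satisfy dummy and consortia consistency,
\[
\min_R\ \limsup_{m\to\infty}\frac{\rho_m(R)}{m}=\varphi^{-\varphi-2}\approx0.1753 .
\]
\end{corollary}

\begin{proof}
For $\beta=1$ we have $\gamma=\varphi$, and $c(\varphi)=\varphi^{-\varphi-2}$ because $1+\varphi=\varphi^2$. If the upper limit is finite, then $\mu_m=O(m)$ and the lower bound of Theorem \ref{thm:frontier} applies. The rank rule of that theorem has $\mu_m=o(m)$, so it attains the bound.
\end{proof}

This improvement over $R^{EE}$ disappears when a group can combine a merger with a break-up.

\begin{theorem}\label{thm:regroup}
If a rule $R$ satisfies dummy and consortia consistency, then
\[
\limsup_{m\to\infty}\frac{\tau_m(R)}{m}\ge\frac14 .
\]
Equality holds for $R^{EE}$ and $R^{EP}$.
\end{theorem}

\begin{proof}
The equality follows from Proposition \ref{prop}. Suppose that $\limsup\tau_m/m<1/4=c(1)$. Then all the ratios are finite, and $\limsup\sigma_m/m<c(\delta)$ for some $\delta>1$. Given $r\geq 1$, take the vectors of Lemma \ref{lem:arrays} with $n=3r$. Lemma \ref{lem:decay} gives $\min_i x^1_{r,i}\le Ar^{-\delta}$, with $A$ independent of $r$. Lemma \ref{lem:arrays}(c) then gives $\tau_{3r-1}\ge r^\delta/(2A)$, which contradicts $\tau_m=O(m)$.
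\end{proof}

So far, one rule has had to serve markets of all sizes. A planner who knows a bound on the number of museums can save a logarithmic factor. Let $\rho^*_m$ be the infimum of $\rho_m(R)$ over the rules that satisfy dummy and consortia consistency.

\begin{theorem}\label{thm:known}
As $m\to\infty$,
\[
\rho^*_m=\frac{m}{e\,(\ln m-\ln\ln m+O(1))}.
\]
A rank rule that depends on $m$ achieves this estimate.
\end{theorem}

\begin{proof}
We begin with the construction. Let $q$ be the least positive integer with $m\le2eq(\ln q-1)$, and let $L=2eq$. For $s\le q$ put $w_{s,l}=1/s$. For $s>q$ put
\[
w_{s,l}=\frac{e^{-s/L}}{L}\qquad(q<l\le s),
\]
and divide the remainder equally among the first $q$ ranks. The ranks after $q$ receive at most $(s/L)e^{-s/L}\le1/e$ in total. So each of the first $q$ ranks receives at least $1/(2q)>1/L$, and we have a rank rule. We apply Lemma \ref{lem:rank}, writing $k=s-r+1$.
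\begin{itemize}
\item Break-ups. If $i\le q$, the quotient is at most $1/w_{r,i}\le2q$. If $i>q$, it equals
\[
k\,e^{-(k-1)/L}\le e^{1/L}L/e=2q\,e^{1/L}\le2q+1 .
\]
\item Mergers. If $s\le q$, the quotient is $s/(kr)\le1$. If $s>q$, then $w_{r,1}\le1/\min\{r,q\}$, and $k\min\{r,q\}\ge q$ because $kr\ge s$. The quotient is then at most
\[
Le^{m/L}/q=2e^{1+m/(2eq)}\le2q .
\]
\end{itemize}
Thus $\rho^*_m\le2q+1$. By the minimality of $q$, we have $m/(2eq)=\ln q+O(1)$, and hence $\ln q=\ln m-\ln\ln m+O(1)$. This proves the upper bound.

Now let $R$ satisfy the two axioms, with $\rho=\rho_m(R)$ finite and $m\ge2$. Put $n=m-1$, $k=\lceil e\rho\rceil$ and $t=\lfloor n/k\rfloor-1$. We claim that $e^t\le2\rho$. This is clear if $t\le0$, so assume $n\ge2k$ and take the vectors of Lemma \ref{lem:arrays}.
\begin{itemize}
\item[(i)] Some coordinate of $x^0_k$ is at most $1/k$. By Lemma \ref{lem:arrays}(a), $\sum_{l>k}x^0_{n,l}\le\rho/k<1/2$. Fix $j\in[k]$ with $x^0_{n,j}\ge1/(2k)$.
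\item[(ii)] By Lemma \ref{lem:arrays}(a), whenever $r+k\le n$ there is $l>r$ with $x^j_{r+k,l}\le e^{-1}\min_i x^j_{r,i}$. Start at $r=n-tk\ge k$, where the minimum is at most $1/k$, and apply this $t$ times. We obtain $l>n-k\ge j$ with $x^j_{n,l}\le e^{-t}/k$.
\item[(iii)] Lemma \ref{lem:arrays}(b) gives $1/(2k)\le\rho e^{-t}/k$, which is the claim.
\end{itemize}
Consequently
\[
m\le(t+2)k\le(\ln\rho+3)(e\rho+1).
\]
This inequality passes to the infimum. Since $1\le\rho_m^*\le2q+1$, it yields
\[
\frac{m}{e\rho^*_m}\le\ln\rho^*_m+O(1)\le\ln m-\ln\ln m+O(1).\qedhere
\]
\end{proof}

The preceding lower bounds rest on a Ramsey argument, which may need extremely unequal prices. The last theorem uses explicit problems instead. For an integer $h\ge0$, define $\rho_{m,h}(R)$ like $\rho_m(R)$, but using only problems with additive prices and with all individual prices in $[1,m^h]$.

\begin{theorem}\label{thm:bounded}
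Let $m\ge2$ and $h\ge0$ be integers. The power rule with $\alpha=1/(h+2)$ has $\rho_{m,h}\le m^{(h+1)/(h+2)}$. If a rule $R$ satisfies dummy and consortia consistency, then
\[
\rho_{m,h}(R)\ge e^{-1/(h+2)}\left\lfloor\frac{m}{(h+2)\lceil\ln m\rceil}\right\rfloor^{(h+1)/(h+2)}.
\]
\end{theorem}

\begin{proof}
For the upper bound, fix a holder who visits $T$. Call $(\pi^k)^\alpha$ the weight of $P_k$. Let $W$ be the weight of $T$ as one consortium, and let $W'$ be the total weight of its visited parts when it is divided. Concavity gives $W'\le m^{1-\alpha}W$. Since $W'\ge1$, we also have $W\le m^{(h+1)\alpha}\le m^{1-\alpha}W'$. The fractions of $T$ in the two problems are $W/(W+Y)$ and $W'/(W'+Y)$ for the same $Y\ge0$. They therefore differ by a factor of at most $m^{1-\alpha}$. Summing over holders gives the bound.

For the lower bound, let $q=\lceil\ln m\rceil$, $k=\lfloor m/((h+2)q)\rfloor$ and $\rho=\rho_{m,h}(R)$. We may assume that $k\ge2$ and $\rho<\infty$.
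\begin{itemize}
\item[(i)] A \emph{configuration} is a finite family of consortia, each with a price and each declared visited or unvisited, at least one being visited. Every numbering of the family defines a reduced problem with one fixed holder and $\pi^0=1$. The \emph{share} of a consortium is its award averaged over all numberings. Shares add up to one, vanish for unvisited consortia, and agree for visited consortia of equal price.

Suppose that two configurations arise from a merger or a break-up allowed in the definition of $\rho_{m,h}$. By consortia consistency, the inequality with factor $\rho$ holds for every pair of numberings. Hence it holds for the shares.

\item[(ii)] A visited consortium of price $k^\ell$ is said to have \emph{level} $\ell$. Start with $qk$ consortia of each level $0,\dots,h$. One of them has share at least $1/m$, and we mark it. Then apply the following moves.
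\begin{itemize}
\item If the marked consortium has level $\ell\le h$, merge it with $k-1$ others of that level and mark the result. The reverse operation is a break-up, so the marked share is multiplied by at least $k/\rho$.
\item If it has level $h+1$, replace it by a marked consortium of level $0$ and an unvisited consortium of price $k^{h+1}-1$. The reverse operation is a merger, so the marked share is multiplied by at least $1/\rho$.
\end{itemize}

\item[(iii)] We make $q(h+2)$ moves, that is, $q$ moves at each level. Each level $0,\dots,h$ starts with $qk$ consortia, so none runs out. The number of visited consortia never increases, and at most $q$ unvisited ones are created.

In the finer of the two configurations of any move, all visited consortia have level at most $h$. Realize each of them as a single museum, and each unvisited consortium as at most $k$ museums with prices in $[1,k^h]$. This uses at most $(h+1)qk+qk\le m$ museums, so (i) applies to the move. Different moves use different realizations, but shares depend only on the configuration.
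\end{itemize}
The final marked share is at least $\frac1m(k^{h+1}/\rho^{h+2})^q$ and at most $1$. Thus $k^{h+1}/\rho^{h+2}\le m^{1/q}\le e$.
\end{proof}

For $h=0$ all museums charge the same price. The square-root rule then has ratio at most $\sqrt m$, and every rule satisfying the two axioms has ratio $\Omega(\sqrt{m/\ln m})$. By comparison, Example \ref{ex} with $m$ museums and $|T|=\lceil m/2\rceil$ shows that each rule of GMS has ratio at least $m/4$. For $h=\lceil\ln m\rceil$, the explicit lower bound is already $\Omega(m/\ln^2m)$.

\begin{remark}
Neither axiom can be dropped from the lower bounds.
\begin{itemize}
\item[(a)] Divide each pass equally among the museums its holder visits. This rule satisfies dummy and has $\tau_m=1$, since it ignores the consortia.
\item[(b)] Divide each general pass among all consortia, visited or not, in proportion to their prices, and then equally among their members. Treat the other passes as in \eqref{eq:two}. This rule satisfies consortia consistency and has $\tau_m=1$.
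\end{itemize}
On the other hand, every upper bound above is attained by a rule of the form \eqref{eq:two}. Adding composition and symmetry within consortia to the requirements therefore changes none of the results.
\end{remark}

\section{Final remarks}

Consortia consistency prevents a rule from seeing how much of a consortium a holder has visited. A rule that limits the gain from break-ups must then pay some consortia much less than others, and a badly paid consortium can change its position by absorbing an unvisited one. Our bounds measure this conflict. It does not arise for the splitting studied by GMS, because clones have the same visitors.

The conflict is known in qualitative form. Consortia consistency is the analogue of the quotient game property of the value of \citet{Owen77}, and GMS observe that $R^{EE}$ is an Owen value. That a group may lose by bargaining as one party is the paradox of \citet{Harsanyi77}; see \citet{VP12} for coalition structures. \citet{LLTZ25} study the gain from splitting groups in data valuation. They remove it by adding up individual Shapley values, which in our setting gives rule (a) of the remark. Exact immunity to merging and splitting is studied by \citet{ONeill82} and \citet{Ju03} for claims problems, and by \citet{KO12}, who prove impossibility results for cooperative games.

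The closest quantitative work that we know concerns weighted voting. \citet{ABEP11} bound the effects of splitting, merging and annexation on the Shapley--Shubik and Banzhaf indices; see also \citet{GLT21}. We take the multiplicative measure from that literature, and the first part of Proposition \ref{prop} is a version with many parts of the unanimity example of \citet{ABEP11}. Those papers analyze given indices, whereas we optimize over all rules that satisfy two axioms. We know of no earlier bounds of this kind for consortia consistency. The use of Ramsey theory to make an arbitrary procedure depend only on order appears in \citet{MSM85} and, with rounded probabilities, in \citet{CDFS19}; see also \citet{GST22}. Lemma \ref{lem:ordinal} adapts that idea. It uses the dual Ramsey theorem because our family of problems must be closed under mergers.

Our results are worst-case statements, and they keep visits fixed. The optimal rank rules can treat consortia very unequally, and we have shown their advantage over $R^{EE}$ only for large $m$. They mark the limit of what the axioms allow and are not meant as practical proposals. Two questions remain open. One is the logarithmic gap in Theorem \ref{thm:bounded}. The other is the optimal value of $\tau_m$ when the rule may depend on $m$.

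\section*{Appendix A. Lemmas}

\begin{lemma}\label{lem:rank}
The rank rule with weights $w$ satisfies
\[
\sigma_m\le\max_{1\le i\le r\le s\le m}\ \frac1{w_{r,i}}\sum_{l=i}^{i+s-r}w_{s,l},
\qquad
\mu_m\le\max_{1\le r\le s\le m}\ \frac{w_{r,1}}{(s-r+1)\,w_{s,s}} .
\]
\end{lemma}

\begin{proof}
Both maxima are at least $1$. So we may assume that $T$ is one consortium in one problem and has at least two parts in the other. It suffices to compare the fractions that $T$ receives from one holder who visits it. Suppose she visits $r$ consortia when $T$ is united and $s$ when it is divided. She then visits $s-r+1$ parts of $T$.

The united group receives at most $w_{r,1}$, and the divided group at least $(s-r+1)w_{s,s}$. This gives the second bound.

Let $i-1$ be the number of visited consortia outside $T$ whose price is at least that of the united group. However ties are broken, the united group has one of the first $i$ ranks and receives at least $w_{r,i}$. Each part is strictly cheaper than the whole, so the visited parts occupy distinct ranks in $\{i,\dots,s\}$. They receive at most $\sum_{l=i}^{i+s-r}w_{s,l}$, which gives the first bound.
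\end{proof}

A \emph{coarsening} of a partition is a partition whose blocks are unions of its blocks. We use the following result of \citet{GR71}.

\medskip\noindent
\textbf{Dual Ramsey theorem.} \emph{For positive integers $s\le u$ and $\kappa$ there is $U\ge u$ with the following property. For every coloring with $\kappa$ colors of the partitions of $[U]$ into $s$ blocks, some partition of $[U]$ into $u$ blocks has all its $s$-block coarsenings of the same color.}

\medskip
From now on, the blocks of a partition are numbered in increasing order of their least elements. For a partition $P$ of $[n]$ and a non-empty set $V\subseteq[n]$ of visited museums, let $K(P,V)=\{k:P_k\cap V\ne\varnothing\}$.

\begin{lemma}\label{lem:ordinal}
Let $R$ satisfy dummy and consortia consistency, and let $m\ge1$. For $s\in[m]$ and $\varnothing\ne K\subseteq[s]$ there are probability vectors $f(s,K)\in\mathbb R^s_+$, vanishing outside $K$, with the following property. Let $n\le m$ and $\varnothing\ne V\subseteq[n]$. Let $P$ and $P'$ be partitions of $[n]$ in which $T$ is a union of blocks and which have the same blocks outside $T$. Write
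\[
f_T(P,V)=\sum_{k:\,P_k\subseteq T}f_k\big(|P|,K(P,V)\big).
\]
Then $f_T(P',V)\le g\,f_T(P,V)$ in each of the following cases, provided $g$ is finite: $g=\tau_n(R)$; $g=\sigma_n(R)$ and $T\in P$; $g=\mu_n(R)$ and $T\in P'$.
\end{lemma}

\begin{proof}
Fix one holder of a general pass of price $1$. Let $F(p,K)$ be the allocation chosen by $R$ when there are $s$ singleton consortia with price vector $p$ and she visits those in $K$. It is a probability vector, and by dummy it vanishes outside $K$.

Fix an integer $b\ge1$. For a partition $X=(X_1,\dots,X_s)$ of $[U]$ with $s\le m$, let $p(X)=(|X_1|,\dots,|X_s|)$. Color $X$ by the list of integers $\lfloor bF_k(p(X),K)\rfloor$ over all $k$ and $K$. The number of available colors does not depend on $U$.

Apply the dual Ramsey theorem once for each $s\in[m]$, each time treating the blocks of the previous partition as points. If $U$ is large enough, we obtain a partition $Q$ of $[U]$ into $m$ blocks such that coarsenings of $Q$ with equally many blocks have the same color. For each $s$ choose one $s$-block coarsening $X$ and put $f^b(s,K)=F(p(X),K)$. Any other choice changes each coordinate by less than $1/b$.

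Given $n\le m$, fix a coarsening $(X_1,\dots,X_n)$ of $Q$. Consider museums $1,\dots,n$ with prices $|X_1|,\dots,|X_n|$ and additive consortium prices, and let the holder visit $V$. A partition $P$ of $[n]$ induces the coarsening of $Q$ with blocks $\bigcup_{i\in P_k}X_i$. These blocks come in the same order as the $P_k$, and their sizes are the consortium prices. By consortia consistency, the award of $T$ is therefore within $m/b$ of $f^b_T(P,V)$. The same holds for $P'$. In each of the three cases,
\[
f^b_T(P',V)-\frac mb\le g\Big(f^b_T(P,V)+\frac mb\Big).
\]
The families $f^b$ lie in a finite product of simplices. The limit of a convergent subsequence, as $b\to\infty$, has the required property.
\end{proof}

\begin{lemma}\label{lem:arrays}
Let $R$ satisfy dummy and consortia consistency, let $n\ge1$, and suppose that $\rho_{n+1}(R)$ is finite. There are probability vectors $x^j_s\in\mathbb R^s_+$, for $0\le j\le n$ and $s\in[n]$, such that:
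\begin{itemize}
\item[(a)] $\sum_{l=r+1}^s x^j_{s,l}\le\sigma_{s+1}\min_i x^j_{r,i}$ for all $j$ and all $1\le r<s\le n$;
\item[(b)] $x^0_{n,j}\le\mu_{n+1}\,x^j_{n,l}$ for all $1\le j\le l\le n$;
\item[(c)] $\tau_{3r-1}\min_i x^1_{r,i}\ge\frac12$ whenever $r\ge1$, $3r-1\le n$ and $\tau_{3r-1}$ is finite.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:ordinal} with $m=n+1$. Put $x^0_s=f(s,[s])$. For $j\ge1$ let $d=\min\{j,s+1\}$, and obtain $x^j_s$ from $f(s+1,[s+1]\setminus\{d\})$ by deleting coordinate $d$, which is zero. Below, what $T$ receives means the value of $f_T$.
\begin{itemize}
\item[(a)] Let $j\ge1$. Take museums $[s+1]$, of which only $d$ is unvisited, and let $v_1<\dots<v_s$ be the others. For $i\in[r]$ put $T=\{v_i,v_{r+1},\dots,v_s\}$, and let $P$ consist of $T$ and singletons. The least elements of its blocks are $v_1,\dots,v_r$ and $d$. So the unvisited block has position $\min\{j,r+1\}$, and $T$ is the $i$-th visited block. Hence $T$ receives $x^j_{r,i}$. After breaking up into singletons it receives at least $\sum_{l>r}x^j_{s,l}$, and Lemma \ref{lem:ordinal} gives the inequality. For $j=0$, omit the unvisited museum and use $\sigma_s\le\sigma_{s+1}$.

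\item[(b)] Take $n+1$ singletons, of which only $j$ is unvisited. The group $T=\{j,l+1\}$ receives $x^j_{n,l}$. After it merges there are $n$ blocks, all visited, and $T$ has position $j$. It then receives $x^0_{n,j}$.

\item[(c)] Let $J\subseteq[2r-1]$ consist of the index $1$ and the indices of the $r-1$ largest remaining coordinates of $x^0_{2r-1}$. Then $\sum_{l\in J}x^0_{2r-1,l}\ge1/2$. Place $2r-1$ museums in a row. Those in the positions $J$ are unvisited. The other $r-1$ are visited, and we call them outsiders.

Fix $i\in[r]$. Insert a visited museum $u_1$ somewhere after the first museum, with exactly $i-1$ outsiders before it. Append visited museums $u_2,\dots,u_r$ at the end. Number all $3r-1$ museums from left to right. The outsiders remain singletons, and $T$ is the set of all other museums.

First let $T$ consist of two blocks, the unvisited museums and $\{u_1,\dots,u_r\}$. The former has position $1$, and the latter is the $i$-th of $r$ visited blocks. So $T$ receives $x^1_{r,i}$. Now regroup $T$ by pairing $u_l$ with the $l$-th unvisited museum, for each $l\in[r]$. In every pair the unvisited museum comes first. There are thus $2r-1$ blocks, all visited, and those of $T$ occupy the positions $J$. So $T$ receives at least $1/2$.\qedhere
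\end{itemize}
\end{proof}

\begin{lemma}\label{lem:decay}
Let $R$ satisfy dummy and consortia consistency, with $\rho_m(R)$ finite for all $m$. Suppose that $\limsup\sigma_m/m<c(\delta)$ for some $\delta>0$. There is a constant $A$, depending only on $R$ and $\delta$, such that for every $n$ the vectors of Lemma \ref{lem:arrays} satisfy
\[
\min_i x^j_{s,i}\le As^{-\delta}\qquad(0\le j\le n,\ s\in[n]).
\]
\end{lemma}

\begin{proof}
Let $\theta=\delta/(1+\delta)$ and $r=r(s)=\lfloor\theta s\rfloor$. Then
\[
\limsup_{s\to\infty}\ \frac{\sigma_{s+1}}{s-r}\Big(\frac sr\Big)^{\delta}<\frac{c(\delta)}{(1-\theta)\theta^\delta}=1 .
\]
Choose $s_0\ge1$ such that, for all $s>s_0$, we have $1\le r<s$ and $\sigma_{s+1}/(s-r)\le(r/s)^\delta$. For $s_0<s\le n$, Lemma \ref{lem:arrays}(a) gives
\[
s^\delta\min_i x^j_{s,i}\le s^\delta\,\frac{\sigma_{s+1}}{s-r}\,\min_i x^j_{r,i}\le r^\delta\min_i x^j_{r,i}.
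\]
The claim follows by induction on $s$, with $A=s_0^\delta$.
\end{proof}

\end{document}
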